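# Noise Costs Only a Polylogarithmic Factor in Exact Inference, on Every Hypergraph and at Every Level of the Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference asks for a hidden binary labeling of $n$ nodes, given one corrupted parity for each edge of a known graph or hypergraph. Algorithmic guarantees usually assume that the measurements are random, dense or expanding. We prove a guarantee for every hypergraph and every level of the sum-of-squares (SoS) hierarchy. Suppose that the degree-$d$ SoS relaxation determines a parity from a *noiseless* random subsample that keeps a $1/\mathrm{polylog}(m)$ fraction of the $m$ measurements. Then that parity can be recovered exactly from the *noisy* measurements in time $\mathrm{poly}(m,n^d)$, at any fixed noise rate below $1/2$. The polylogarithmic factor does not depend on $d$.

The method also gives a dichotomy for every system of parity measurements. Each parity is either recovered in time $m^{O(t)}$, or is nearly uncorrelated with all degree-$t$ polynomials once the signal is weakened by a polylogarithmic factor. Finally, we decode every binary linear code of dimension $n$, polynomial length and distance above $n^{1+\epsilon}$ from constant random noise in time $2^{O(n/\log\log n)}$.

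## 1 Introduction

Image segmentation, community detection and decoding all infer hidden labels from local measurements. In a basic model, a labeling $y\in\{\pm1\}^n$ is observed through its products over sets $a_1,\dots,a_m\subseteq[n]$, each flipped independently with probability $p$. Given the observations $X_e$, maximum likelihood solves
$$\max_{z\in\{\pm1\}^n}\ \sum_{e=1}^m X_e\prod_{i\in a_e}z_i. \tag{1}$$
For pairs, this is the edge model of Globerson et al. (2015) and Abbe et al. (2014). For sets of size $k$ it is noisy $k$-XOR, and for unrestricted sets it is the decoding of a linear code. Problem (1) is NP-hard, so one wants to know which measurement structures allow exact recovery in a given running time.

For graphs, Abbe et al. (2014) and Bello and Honorio (2019) proved that semidefinite programming succeeds under expansion assumptions. Bello, Ke and Honorio (2021) explained how the degree-4 SoS relaxation can do better, by describing its dual through Johnson and Kneser graphs. For $k$-uniform hypergraphs with $\tilde\Omega(n^{k/2})$ hyperedges, Guruswami et al. (2023) denoise almost all measurements in polynomial time. For random hypergraphs, Basu et al. (2025) and Schmidhuber and Hastings (2026) obtain trade-offs between density and time. These recovery guarantees rest on expansion, density or randomness. Basu et al. also point out that the expansion approach loses a factor polynomial in the level of the hierarchy.

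Without noise, the power of SoS is well understood: it performs Gaussian elimination restricted to sparse equations (Grigoriev, 2001; Schoenebeck, 2008). In this work, we show that whatever this procedure achieves can also be achieved with noise. The analogous statement for unrestricted Gaussian elimination is believed to be false, since it would solve learning parity with noise in polynomial time.

Comparisons between erasures and errors have precedents. Hązła, Samorodnitsky and Sberlo (2021) proved one for linear codes that concerns whole codewords and ignores running time. Saptharishi, Shpilka and Volk (2016) gave an efficient one that uses the multiplicative structure of codes such as Reed–Muller codes.

**Contributions.** We prove three results, none of which assumes randomness or expansion of the measurements.

1. Every parity that degree-$d$ SoS determines from a noiseless subsample is recovered under noise in time $\mathrm{poly}(m,n^d)$ (Theorem 1). Hence, for every measurement distribution, noise costs only a polylogarithmic factor over the noiseless sample complexity of SoS (Corollary 1).
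2. On every instance, our algorithm matches a lower bound for low-degree polynomials, up to a polylogarithmic factor in the signal (Theorem 2).
3. The running time of Lyubashevsky (2005) for random codes is attainable for arbitrary generator matrices (Theorem 3).

Our algorithms are combinatorial. The hierarchy serves as the benchmark, and we do not claim that the SoS relaxation of (1) is itself tight under noise.

## 2 Preliminaries

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, so that addition is symmetric difference. For a real vector $z$ and a set $S$, let $z^S=\prod_{i\in S}z_i$. Products of real vectors are coordinatewise. We write $\operatorname{avg}$ for a uniform average and put
$$L=\lceil\log_2m\rceil+4.$$
Running times count arithmetic operations and biased coin flips.

**Problem definition.** We are given hyperedges $a_1,\dots,a_m\in\mathbb F_2^n$, with repetitions allowed, and a noise rate $p\in(0,1/2)$. The *bias* is $\theta=1-2p$. For an unknown $y\in\{\pm1\}^n$, we observe
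$$X_e=y^{a_e}\xi_e,$$
where the $\xi_e$ are independent signs of mean $\theta$.

An algorithm *recovers* a subspace $W\subseteq\mathbb F_2^n$ if it outputs a basis of $W$ and the correct value $y^v$ for each basis vector $v$. This gives $y$ when $W=\mathbb F_2^n$, and gives $y$ up to a global sign when $W$ contains all pairs.

We denote by $E_r$ a random subset of $[m]$ that contains each index independently with probability $r$.

### 2.1 Sum-of-Squares Hierarchy

Let $d$ be even, with $|a_e|\le d$ for all $e$. The degree-$d$ relaxation of (1) has a variable $\tilde y_S$ for each $|S|\le d$:
$$\max\ \sum_eX_e\tilde y_{a_e}\quad\text{subject to}\quad\tilde y_\emptyset=1,\quad(\tilde y_{S+T})_{|S|,|T|\le d/2}\succeq0. \tag{2}$$
We call it *exact on $S$* if the ground truth is optimal and every optimal solution has $\tilde y_S=y^S$.

### 2.2 Bounded-Width Elimination

**Definition 1.** For $A\subseteq[m]$, let $\mathrm{cl}_d(A)$ be the smallest set that contains $0$ and all $a_e$ with $e\in A$, and that contains $v+v'$ whenever it contains $v,v'$ and $|v+v'|\le d$.

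The next statement uses the construction of Grigoriev (2001) and Schoenebeck (2008).

**Proposition 1.** *Let $|S|\le d$.*

*(i) If the relaxation of the noiseless measurements indexed by $A$ is exact on $S$, then $S\in\mathrm{cl}_d(A)$.*

*(ii) If the relaxation of the noisy instance is exact on $S$ with probability at least $3/4$, then $\mathbb P[S\in\mathrm{cl}_d(E_\theta)]\ge1/2$.*

Proofs are collected in Appendix A.

## 3 On Exact Recovery at Every Level of the Hierarchy

### 3.1 From Noiseless to Noisy Recovery

Proposition 1(ii) is a necessary condition for degree-$d$ SoS to succeed. Our main result says that the same condition, at a smaller sampling rate, suffices for recovery in comparable time. Throughout,
$$\rho=c_0\,\theta^2/L^{12},$$
where $c_0>0$ is the small absolute constant fixed in (3) below.

**Theorem 1.** *Let $d$ be even, let all hyperedges have size at most $d$, and let $\gamma\in(0,1]$. Put*
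$$r=\frac{c_0\,\theta^{2+\gamma}}{4L^{13}}.$$
*There is a randomized algorithm with running time $(mn^d)^{O(1/\gamma)}$ such that, for every $y$, with probability at least $1-1/m$ it recovers a subspace containing every $S$ with*
$$\mathbb P[S\in\mathrm{cl}_d(E_r)]\ge1/2.$$

The theorem covers constant degree and degree polynomial in $n$ alike. It applies parity by parity, so the hypergraph may also have parts that cannot be recovered. For sampled measurements it takes the following form.

**Corollary 1.** *Draw the hyperedges independently from any distribution on sets of size at most $d$, and let $\mathcal T$ be a family of parities. Suppose that, with $M$ noiseless measurements, the degree-$d$ relaxation is exact on all of $\mathcal T$ with probability at least $3/4$. Then*
$$m=O\big(M\,\theta^{-2-\gamma}\log^{13}(2M/\theta)\big)$$
*noisy measurements suffice to recover all of $\mathcal T$ with probability at least $1-2/m$, in time $(mn^d)^{O(1/\gamma)}$.*

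### 3.2 One New Parity from Many Representations

Our algorithms maintain a recovered subspace $W$ and enlarge it one dimension at a time.

**Definition 2.** For $t\ge1$, a *$t$-representation of $v$ modulo $W$* is a $t$-element set $\Gamma\subseteq[m]$ such that the vectors $(a_e)_{e\in\Gamma}$ are linearly independent in $\mathbb F_2^n/W$ and sum to $v$ there.

**Proposition 2.** *Suppose we know $y^w$ for all $w\in W$, and are given a family $\mathcal F$ of more than $\rho^{-t}$ distinct $t$-representations of one vector modulo $W$. Assume that $W$ and $\mathcal F$ do not depend on the noise. In time $\mathrm{poly}(m,n,|\mathcal F|)$ one can find a vector $v'\in\mathrm{span}(a_1,\dots,a_m)\setminus W$ and the value $y^{v'}$, with failure probability at most $2^{-2L}$. The vector $v'$ is chosen without looking at the observations.*

The classical way to use such a family is to average $X^\Gamma$ over it, as in statistical decoding (Al Jabri, 2001). Even for a well-spread family, the normalized second moment of this average can be $\exp(\Theta(\rho t/\theta^2))$. A variance argument therefore loses a factor $t$, which in Theorem 1 would be a factor of about $d$.

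We avoid this loss in three steps.

1. A typical $\Gamma\in\mathcal F$ has $2^{\Omega(t/L)}$ subsets that each extend to a well-spread subfamily. Combining the corresponding averages gives a score for each labeling of $\Gamma$.
2. We bound the expected *logarithm* of the score of the true labeling. The large second moment then costs only $O(\rho t/\theta^2)$ bits, against a gain of $\Omega(t/L)$ bits.
3. The chain rule turns this gain into an advantage $\Omega(1/L)$ on one coordinate. We amplify that advantage to an exact parity.

Spread families come from Alweiss et al. (2021), and our decomposition into them follows Kupavskii and Zakharov (2024). Scoring all labelings of a small window by parity checks resembles the decoder of Carrier et al. (2022) for random codes.

### 3.3 A Dichotomy for Low-Degree Polynomials

From now on the hyperedges may have any size. Let $\Sigma_t(A)$ be the set of sums of at most $t$ vectors $a_e$ with $e\in A$. Low-degree polynomials are a standard benchmark for estimation (Schramm and Wein, 2022), and they obey the following bound.

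**Proposition 3.** *Let $y$ be uniform and let $W$ be a subspace. Let $f$ be a polynomial of degree at most $t$ in $X$, whose coefficients may depend on $(y^w)_{w\in W}$. For every $v$,*
$$\big(\mathbb E[f\,y^v]\big)^2\le\mathbb E[f^2]\cdot\mathbb P\big[v\in W+\Sigma_t(E_{\theta^2})\big].$$

This is a degree-restricted form of the information–percolation bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). The proof uses an orthogonal expansion in the hidden variables, in the spirit of Sohn and Wein (2025). Proposition 2 supplies a matching algorithm.

**Theorem 2.** *For any hyperedges and any $t\ge1$, there is an algorithm with running time $\mathrm{poly}(n)\,m^{O(t)}$ that chooses a subspace $W$ without looking at the observations. With probability at least $1-1/m$, it recovers $W$ and both of the following hold.*

*(i) $W$ contains every $v$ with $\mathbb P[v\in\Sigma_t(E_{\rho/8})]\ge1/2$.*

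*(ii) For every $v\notin W$, and for observations of any bias $\theta_0$, every $f$ as in Proposition 3 satisfies*
$$\big(\mathbb E[f\,y^v]\big)^2\le\frac{2L^{12}}{c_0}\Big(\frac{\theta_0}{\theta}\Big)^2\,\mathbb E[f^2].$$

Thus, at a polylogarithmically smaller bias, a low-degree polynomial that is told everything the algorithm found cannot predict one further parity. This is a limit on polynomials only: on specially structured hypergraphs, algebraic decoders can do better (Błasiok et al., 2026).

### 3.4 Arbitrary Linear Codes

For uniformly random hyperedges, Blum, Kalai and Wasserman (2003) recover $y$ with $2^{O(n/\log n)}$ time and samples. Lyubashevsky (2005) needs only $n^{1+\epsilon}$ samples, with time $2^{O(n/\log\log n)}$. For arbitrary distributions, Kalai, Mansour and Verbin (2008) learn a predictor from $2^{O(n/\log n)}$ samples. Kothari, Lin and Manohar (2026) reached Lyubashevsky's parameters for *refuting* semirandom systems. We obtain them for search.

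**Theorem 3.** *Fix $p<1/2$ and $\epsilon,C>0$. Let $n$ be large and $m\le n^C$. For arbitrary $a_1,\dots,a_m\in\mathbb F_2^n$, one can recover, in time $2^{O(n/\log\log n)}$ and with probability at least $1-1/m$, a subspace containing $a_e$ for all but $n^{1+\epsilon}$ indices $e$.*

If the $a_e$ define a code of dimension $n$ and minimum distance above $n^{1+\epsilon}$, then this subspace is $\mathbb F_2^n$, and the whole message is recovered.

## 4 Example

Consider a path on the nodes $0,\dots,t$ in which each link consists of $k$ parallel edges, and fix $p$. For graphs, $\{i,j\}\in\mathrm{cl}_2(A)$ exactly when $A$ connects $i$ to $j$. Each link meets $E_{1/k}$ with probability above $1/2$. So Theorem 1 recovers the labeling up to sign once $k$ is a large enough power of $\log t$.

If $k=o(\log t)$, then with probability tending to one some link has all its observations flipped. The optimal estimator takes a majority on each link, and it fails. Hence Theorem 1 would be false with $r=\omega(1/\log m)$, and some logarithmic loss is necessary.

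The same graph shows the difficulty in Proposition 2. The pair $\{0,t\}$ has $k^t$ representations. The average of $\theta^{-t}X^\Gamma$ over them has mean $y_0y_t$ and second moment
$$\Big(1+\frac{\theta^{-2}-1}{k}\Big)^t,$$
which is bounded only for $k=\Omega(t)$. On a path one can treat the links separately. Proposition 2 works for families that have no such product structure.

## 5 Concluding Remarks

We showed that the reach of the noiseless SoS hierarchy survives random noise on every hypergraph, at a polylogarithmic cost in measurements. We did not optimize the exponent $13$, and Section 4 shows that it cannot be below $1$. It remains open to close this gap, to allow unknown noise rates that vary between measurements, and to treat measurements other than parities.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

Put $\tilde y_S=y^S\mathbf 1[S\in\mathrm{cl}_d(A)]$. On sets of size at most $d/2$, the relation $S+T\in\mathrm{cl}_d(A)$ is an equivalence relation. The moment matrix is therefore block diagonal with rank-one blocks $(y^Sy^T)$, and $\tilde y$ is feasible.

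Every feasible point has entries in $[-1,1]$, so $\tilde y$ is optimal for the noiseless instance on $A$. This gives (i).

For (ii), generate the noise by setting $\xi_e=1$ on $A=E_\theta$ and taking $\xi_e$ uniform elsewhere. The objective of $\tilde y$ minus that of the truth is
$$-\sum_{e:\,a_e\notin\mathrm{cl}_d(A)}\xi_e.$$
Given $A$, this is symmetric, so it is nonnegative with probability at least $1/2$. Hence exactness on $S$ fails with probability at least $\frac12\mathbb P[S\notin\mathrm{cl}_d(E_\theta)]$. ∎

### A.2 Proof of Proposition 2

Set
$$\delta=\frac1{(200L)^2},\qquad\tau=\frac1{300L^2},\qquad J=\frac{384L}{\tau^2},\qquad\vartheta=\frac\theta{4J},\qquad\rho=\delta\vartheta^2. \tag{3}$$
Then $\rho=c_0\theta^2/L^{12}$ for an absolute constant $c_0$.

**Passing to the quotient.** Compute, by a fixed rule, a labeling $y_0$ that agrees with the known parities on $W$. Then $\chi(v)=y^vy_0^v$ is a character of $\mathbb F_2^n/W$. Replace $X_e$ by $X_ey_0^{a_e}=x_e\xi_e$, where $x_e=\chi(a_e)$. We now work in the quotient, and must evaluate $\chi$ at some nonzero vector.

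**Independent copies.** Let $P_\pm$ be the law of $2J$ independent signs of mean $\pm\vartheta$. Since $\frac{1+\vartheta}{1-\vartheta}\le e^{4\vartheta}$, the ratio $P_+/P_-$ lies in $[e^{-2\theta},e^{2\theta}]$. Thus $|P_+-P_-|\le\theta(P_++P_-)$ pointwise, and
$$Q_s=\frac{P_++P_-}2+\frac s\theta\cdot\frac{P_+-P_-}2,\qquad s=\pm1,$$
are probability distributions. They are exchangeable, so they can be sampled in time $\mathrm{poly}(J)$. A sample from $Q_{X_e}$ has law $P_{x_e}$. We may therefore assume that we hold $J$ independent pairs $(X',X'')$ of independent copies of the data, each of bias $\vartheta$.

**Probes.** A *probe* consists of linearly independent vectors $(v_i)_{i\in Z}$, with $|Z|\le2L$, and a function $\Phi:\{\pm1\}^Z\to\mathbb R$ computed from $(X',X'')$, such that
$$\mathbb E\,\Phi(u)=\phi(uu_*),\qquad\mathbb E\,\Phi(u)^2\le2.$$
Here $u_*=(\chi(v_i))_{i\in Z}$, and $\phi$ does not depend on $\chi$. The *range* of the probe is $\max\phi-\min\phi$.

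**Lemma 1.** *Given a list of probes, one of which has range at least $1/(16L)$, we can evaluate $\chi$ at a nonzero vector with failure probability at most $2^{-2L}$. The vector is chosen without looking at the data.*

*Proof.* By Chebyshev's inequality, a mean of $8/\tau^2$ copies of $\Phi(u)$ is within $\tau$ of its expectation with probability at least $3/4$. The median of $48L$ such means fails with probability at most $e^{-6L}$. So $J$ copies estimate the whole function to accuracy $\tau$, except with probability $2^{2L}e^{-6L}\le2^{-4L}$.

First simulate data with $\chi\equiv1$, using enough repetitions to obtain $\|\tilde\phi-\phi\|_\infty\le\tau$ for all probes, except with probability $2^{-4L}$. Choose a probe for which $\tilde\phi$ has range at least $1/(32L)$. Let
$$\Pi=\{w\in\{\pm1\}^Z:\|\tilde\phi(\cdot\,w)-\tilde\phi\|_\infty\le4\tau\}.$$
Every element of the group generated by $\Pi$ is a product of at most $2L$ elements of $\Pi$. Translation by it changes $\tilde\phi$ by at most $8L\tau<1/(32L)$, so this group is proper. Hence there is a nonempty $Y\subseteq Z$ with $w^Y=1$ for all $w\in\Pi$. Put $v'=\sum_{i\in Y}v_i\ne0$.

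From the real data obtain $\hat\phi$ with $\|\hat\phi-\phi(\cdot\,u_*)\|_\infty\le\tau$. Let $\hat u$ minimize $\|\hat\phi-\tilde\phi(\cdot\,u)\|_\infty$. The choice $u=u_*$ shows that the minimum is at most $2\tau$. So $\hat uu_*\in\Pi$, and $\hat u^Y=u_*^Y=\chi(v')$. ∎

It remains to construct the probes.

**Spread families.** Write $\mathcal G[Y]$ for the members of a family $\mathcal G$ that contain $Y$. Call a nonempty family $\mathcal G$ *$\alpha$-spread with kernel $Z$* if all its members contain $Z$, and $|\mathcal G[Y]|\le\alpha^{|Y|}|\mathcal G|$ for every $Y$ disjoint from $Z$. For such a family of $t$-sets and $\lambda\ge1$,
$$\operatorname*{avg}_{\Gamma,\Gamma'\in\mathcal G}\lambda^{|(\Gamma\cap\Gamma')\setminus Z|}=\operatorname*{avg}_{\Gamma\in\mathcal G}\sum_{Y\subseteq\Gamma\setminus Z}(\lambda-1)^{|Y|}\frac{|\mathcal G[Y]|}{|\mathcal G|}\le e^{\alpha\lambda t}. \tag{4}$$

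Choose $Z_0$ maximizing $|\mathcal F[Z_0]|\rho^{-|Z_0|}$. Since $|\mathcal F|>\rho^{-t}$, we have $|Z_0|<t$. Replace $\mathcal F$ by $\{\Gamma\setminus Z_0:\Gamma\in\mathcal F[Z_0]\}$, and $t$ by $t-|Z_0|$. By maximality, $\mathcal F$ is now $\rho$-spread with empty kernel. It consists of $t$-representations of a single vector $v\ne0$.

**Lemma 2.** *For any set $Y_0$ and any $s\ge0$, the family $\mathcal F[Y_0]$ can be partitioned into a remainder of size at most $2^{-s}|\mathcal F|$ and $2\rho$-spread pieces, whose kernels contain $Y_0$ and have size at most $s$.*

*Proof.* Let $\mathcal G$ be the part not yet assigned. While $|\mathcal G|>2^{-s}|\mathcal F|$, choose $Z$ maximizing $|\mathcal G[Z]|(2\rho)^{-|Z|}$ and remove the piece $\mathcal G[Z]$. Maximality shows that this piece is $2\rho$-spread with kernel $Z$. It also gives $Y_0\subseteq Z$, since $2\rho<1$. Finally,
$$(2\rho)^{|Z|}|\mathcal G|\le|\mathcal G[Z]|\le\rho^{|Z|}|\mathcal F|,$$
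so $|Z|\le s$. ∎

**Short representations.** If $t<4L$, take the single vector $v$ and
$$\Phi(u)=u\operatorname*{avg}_{\Gamma\in\mathcal F}(X'/\vartheta)^\Gamma,\qquad u=\pm1.$$
Its mean is $u\chi(v)$. By (4), its second moment is at most $e^{\delta t}\le2$. This is a probe of range $2$, and Lemma 1 applies. From now on, assume $t\ge4L$.

**A logarithmic inequality.** Put $\sigma=4/\vartheta$. For a multilinear polynomial $G$ on $\mathbb R^m$ and uniform $\omega\in\{\pm1\}^m$, define
$$N(G;z)=\mathbb E_\omega\,G(z+\sigma\omega)^2=\sum_{Y\subseteq[m]}\sigma^{2|Y|}\big(\partial_YG(z)\big)^2.$$
This is positive whenever $G\ne0$. The next lemma is a discrete analogue of the subharmonicity of $\log|G|$.

**Lemma 3.** *Let $z=\mathbf 1+\eta$, where the $\eta_i$ are independent, have mean zero and satisfy $|\eta_i|\le\sigma/2$. If $G(\mathbf 1)=1$, then $\mathbb E\ln N(G;z)\ge0$.*

*Proof.* Let $A_i$ be the vector with entries $\sigma^{|Y|}\partial_YG(z_1,\dots,z_i,1,\dots,1)$, indexed by $Y\subseteq[i]$. Then $\|A_0\|^2=1$ and $\|A_m\|^2=N(G;z)$. By multilinearity,
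$$\|A_i\|^2=\|A_{i-1}+\eta_iB\|^2+\sigma^2\|B\|^2,$$
where $B$ is obtained from $A_{i-1}$ by replacing $G$ with $\partial_iG$. Put $c=\langle A_{i-1},B\rangle/\|A_{i-1}\|^2$, which depends only on $z_1,\dots,z_{i-1}$. Projecting onto $A_{i-1}$ gives
$$\|A_i\|^2/\|A_{i-1}\|^2\ge(1+\eta_ic)^2+\sigma^2c^2.$$
If $\sigma|c|\ge1$, the right side is at least $1$. Otherwise $w=\eta_ic$ satisfies $|w|\le1/2$, and the right side is at least $1+2w+4w^2\ge e^{2w}$. In both cases the ratio is positive and its logarithm has nonnegative conditional mean. Sum over $i$. ∎

**Many kernels.** Put $j=\lfloor t/(4L)\rfloor\ge t/(8L)$. Apply Lemma 2 to every $j$-set $Y_0$, with $s=2jL\le t/2$. Call $\Gamma\in\mathcal F$ *good* if it lies in none of the remainders. The fraction of members that are not good is at most $m^j2^{-2jL}\le2^{-L}$.

Let $\mathcal K_\Gamma$ be the set of all kernels obtained in this way that are contained in $\Gamma$. If $\Gamma$ is good, each of its $j$-subsets lies in a member of $\mathcal K_\Gamma$. Therefore
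$$|\mathcal K_\Gamma|\ge\binom tj\Big/\binom sj\ge2^j.$$

For each kernel $Z$, fix one piece $\mathcal G_Z$ with that kernel. For good $\Gamma$ and $u\in\{\pm1\}^\Gamma$, define
$$g_Z(z)=\operatorname*{avg}_{\Gamma'\in\mathcal G_Z}z^{\Gamma'\setminus Z},\qquad G_{\Gamma,u}=\operatorname*{avg}_{Z\in\mathcal K_\Gamma}u^Zg_Z,\qquad q_\Gamma(u)=\frac{N(G_{\Gamma,u};X'/\vartheta)}{\operatorname{avg}_{u'}N(G_{\Gamma,u'};X'/\vartheta)}.$$

**Construction of the probes.** Let $\beta$ be a vector of independent signs of mean $\mu=1-2\delta$, independent of the data. Put $\bar q_\Gamma(u)=\mathbb E_\beta\,q_\Gamma(u\beta_\Gamma)$. This function is positive and has average $1$.

For $e\in\Gamma$, let $\bar q^{\le e}_\Gamma$ be its average over the coordinates with index greater than $e$. Let $\bar q^{<e}_\Gamma$ be its average over those with index at least $e$. Define
$$f_{\Gamma,e}=\bar q^{\le e}_\Gamma/\bar q^{<e}_\Gamma-1.$$
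This function is odd in $u_e$ and takes values in $[-1,1]$. By telescoping and $\ln(1+w)\le w$,
$$\sum_{e\in\Gamma}f_{\Gamma,e}\ge\ln\bar q_\Gamma. \tag{5}$$
If $\Gamma$ is not good, put $f_{\Gamma,e}=0$. Extend each $f_{\Gamma,e}$ multilinearly to $\mathbb R^\Gamma$.

For each $e\in[m]$, apply Lemma 2 again, now with $Y_0=\{e\}$ and $s=2L$. For each resulting piece $\mathcal G$ with kernel $Z$, take the vectors $(a_i)_{i\in Z}$ and
$$\Phi(u)=\operatorname*{avg}_{\Gamma\in\mathcal G}f_{\Gamma,e}\big(u,\ \mu X''_{\Gamma\setminus Z}/\vartheta\big),\qquad u\in\{\pm1\}^Z. \tag{6}$$
The vectors are independent because $Z$ lies in a representation. We verify that these are probes and that one of them has large range.

**Symmetry.** All members of $\mathcal F$ sum to $v$, so $g_Z(xz)=\chi(v)x^Zg_Z(z)$. Hence
$$N(G_{\Gamma,u};xz)=N(G_{\Gamma,ux_\Gamma};z).$$
The operations that produce $f_{\Gamma,e}$ from these numbers commute with sign changes. Thus $\Phi(u)$ under $\chi$ has the law of $\Phi(ux_Z)$ under the trivial character. We may now assume $\chi\equiv1$ and put $\phi=\mathbb E\,\Phi$. By multilinearity,
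$$\phi(u)=\operatorname*{avg}_{\Gamma\in\mathcal G}\mathbb E\,f_{\Gamma,e}(u,\beta_{\Gamma\setminus Z}). \tag{7}$$

**Second moment.** Fix $X'$ and $u$, and expand
$$f_{\Gamma,e}(u,z)=\sum_{Y\subseteq\Gamma\setminus Z}c_\Gamma(Y)\prod_{i\in Y}(z_i-\mu),$$
with $c_\Gamma(Y)=0$ for all other $Y$. Taking the second moment at $z=\beta$ gives
$$\sum_Y(1-\mu^2)^{|Y|}c_\Gamma(Y)^2\le1.$$
Since $\mathcal G$ is $2\rho$-spread, Cauchy–Schwarz gives
$$\Big(\operatorname*{avg}_\Gamma c_\Gamma(Y)\Big)^2\le(2\rho)^{|Y|}\operatorname*{avg}_\Gamma c_\Gamma(Y)^2.$$
The variables $\mu X''_i/\vartheta-\mu$ are independent and centered, with variance at most $\vartheta^{-2}$. Also $2\rho/\vartheta^2=2\delta\le1-\mu^2$. Therefore
$$\mathbb E_{X''}\Phi(u)^2\le\operatorname*{avg}_\Gamma\sum_Y(2\delta)^{|Y|}c_\Gamma(Y)^2\le1.$$

**Range.** Fix a good $\Gamma$. The coordinates of $X'/\vartheta+\sigma\omega$ are independent, with mean $1$ and second moment $17/\vartheta^2$. So (4) gives $\mathbb E\,N(g_Z;X'/\vartheta)\le e^{34\delta t}$ for every $Z\in\mathcal K_\Gamma$. The characters $u^Z$ are orthogonal, so
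$$\mathbb E\operatorname*{avg}_uN(G_{\Gamma,u};X'/\vartheta)=\frac1{|\mathcal K_\Gamma|^2}\sum_{Z\in\mathcal K_\Gamma}\mathbb E\,N(g_Z;X'/\vartheta)\le2^{-j}e^{34\delta t}.$$
We have $G_{\Gamma,\mathbf 1}(\mathbf 1)=1$ and $|X'_i/\vartheta-1|\le\sigma/2$. Apply Lemma 3 to the numerator of $q_\Gamma(\mathbf 1)$, and Jensen's inequality to its denominator. This gives
$$\mathbb E\ln q_\Gamma(\mathbf 1)\ge j\ln2-34\delta t.$$
Next, $\bar q_\Gamma(b)\ge\mathbb P[\beta_\Gamma=b]\,q_\Gamma(\mathbf 1)$, and each coordinate of $\beta$ has entropy at most $2\sqrt\delta$ nats. By (5),
$$\sum_{e\in\Gamma}\mathbb E\,f_{\Gamma,e}(\beta_\Gamma)\ge\frac{t\ln2}{8L}-34\delta t-2\sqrt\delta\,t\ge\frac t{16L}.$$

Sum this over the good $\Gamma$. Then discard the pairs $(\Gamma,e)$ for which $\Gamma$ lies in the remainder for $\{e\}$. There are at most $m2^{-2L}|\mathcal F|\le2^{-L}|\mathcal F|$ such pairs, and each contributes at most $1$. Since $t\ge4L$ and $L\ge4$, the remaining pairs contribute at least
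$$(1-5\cdot2^{-L})\frac{t|\mathcal F|}{16L}\ge\frac{t|\mathcal F|}{32L}.$$
There are at most $t|\mathcal F|$ pairs, so some piece has average at least $1/(32L)$. By (7), its probe has $\max\phi\ge1/(32L)$. As $\phi$ is odd in $u_e$, its range is at least $1/(16L)$. Lemma 1 now applies.

**Running time.** Every kernel, monomial and nonzero derivative above is indexed by a subset of a member of $\mathcal F$. There are at most $2^t|\mathcal F|\le|\mathcal F|^2$ such subsets. The same count applies to the search for $Z_0$ in the original family. Each $f_{\Gamma,e}$ has a table of size $2^t$. There are at most $t|\mathcal F|$ probes, each with at most $2^{2L}=O(m^2)$ arguments. All steps therefore take time $\mathrm{poly}(m,n,|\mathcal F|)$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

**The outer loop.** All three algorithms start with $W=\{0\}$. Each round searches for a family as in Proposition 2, using only the hyperedges, $W$ and fresh coins. If it finds one, it enlarges $W$. Otherwise it stops. There are at most $m+1$ rounds.

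The sequence of subspaces and families does not depend on the observations. We can therefore reuse the observations, and take a union bound over the rounds as if each were given the correct earlier values. Each search below fails with probability at most $2^{-2L}$. The total failure probability is at most $2(m+1)2^{-2L}\le1/(64m)$.

**Lemma 4.** *Let $K\ge1$ and $r\le\rho/(2K)$. Suppose a procedure outputs a $t$-representation of $v$ with probability at least $K^{-t}$, and outputs each particular one with probability at most $r^t$. Then $O(L(K/\rho)^t)$ runs produce more than $\rho^{-t}$ distinct representations, except with probability $2^{-2L}$.*

*Proof.* While at most $\rho^{-t}$ have been found, a run finds a new one with probability at least $K^{-t}-(r/\rho)^t\ge K^{-t}/2$. So the expected number of runs needed is at most $4(K/\rho)^t$. Apply Markov's inequality to $2L$ independent batches. ∎

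*Proof of Theorem 1.* Put $K=2L\theta^{-\gamma}\ge8$, so that $r=\rho/(2K)$. If $rm<1/2$, only $S=\emptyset$ satisfies the hypothesis, and we output $\{0\}$. Otherwise $K\le2m$.

Let $U\le(n+1)^d$ be the number of sets of size at most $d$. Let $t_0$ be the least integer with $K^{t_0/2}\ge4U$. Then $K^{t_0}\ge4Ut_0$.

One run samples $E_r$ and computes $\mathrm{cl}_d(E_r)$. With each vector $v$ it stores a set $\Gamma_v\subseteq E_r$ that is independent modulo $W$ and sums to $v$ modulo $W$. The initial sets have size at most $1$. When $v=v'+v''$ is first derived, we select $\Gamma_v\subseteq\Gamma_{v'}\cup\Gamma_{v''}$ by Gaussian elimination. A run takes time $\mathrm{poly}(m,U)$.

Suppose some $S\notin W$ satisfies the hypothesis. Whenever $S$ is derived, either $1\le|\Gamma_S|\le t_0$, or the first stored set of size above $t_0$ has size at most $2t_0$. One of these two events has probability at least $1/4$.

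- In the first case, some $t\le t_0$ has $\mathbb P[|\Gamma_S|=t]\ge2^{-t}/4\ge K^{-t}$.
- In the second case, some $v$ and some $t\in(t_0,2t_0]$ have $\mathbb P[|\Gamma_v|=t]\ge1/(4Ut_0)\ge K^{-t}$.

A particular $t$-set lies in $E_r$ with probability $r^t$. So Lemma 4, applied to all $v$ and all $t\le2t_0$, finds a suitable family. Outside the failure event, the loop does not stop before $W$ contains every such $S$.

Finally, $K/\rho\le K^{O(1/\gamma)}$ and $K^{2t_0}\le K^2(4U)^4$. This gives the stated running time. ∎

*Proof of Corollary 1.* Take $m$ of the stated order with $rm\ge16M$. Let $\pi$ be the fraction of $M$-subsets $A\subseteq[m]$ with $\mathcal T\subseteq\mathrm{cl}_d(A)$. By Proposition 1(i), $\mathbb E\pi\ge3/4$.

A U-statistic of order $M$ with kernel in $[0,1]$ falls $s$ below its mean with probability at most $\exp(-2\lfloor m/M\rfloor s^2)$ (Hoeffding, 1963). Since $m/M\ge16L^{13}$, we have $\pi\ge2/3$ except with probability $1/m$.

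By Chebyshev's inequality, $|E_r|\ge M$ with probability at least $3/4$. In that case a random $M$-subset of $E_r$ is uniform among the $M$-subsets of $[m]$. Hence $\mathbb P[\mathcal T\subseteq\mathrm{cl}_d(E_r)]\ge1/2$, and Theorem 1 applies. ∎

### A.4 Proof of Proposition 3 and Theorem 2

*Proof of Proposition 3.* Condition on the parities in $W$ and pass to the quotient as in A.2. Then $\chi$ is a uniform character, independent of $\xi$. Grouping the monomials of $f$ by their sums gives
$$f=\sum_w\chi(w)f_w(\xi).$$
So $\mathbb E[f\chi(v)]=\mathbb Ef_v$ and $\mathbb Ef^2\ge\mathbb Ef_v^2$. For $A\subseteq[m]$, let
$$h_A=\prod_{e\in A}\theta\xi_e\prod_{e\notin A}(1-\theta\xi_e).$$
These functions sum to $1$. Since $\mathbb E[\xi_e(1-\theta\xi_e)]=0$, they are orthogonal, and $\mathbb E[\xi^\Gamma h_A]=0$ unless $\Gamma\subseteq A$. Moreover,
$$\mathbb Eh_A^2=\theta^{2|A|}(1-\theta^2)^{m-|A|}=\mathbb P[E_{\theta^2}=A].$$
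Let $\mathcal A=\{A:v\in W+\Sigma_t(A)\}$. Every monomial of $f_v$ is orthogonal to $h_A$ for $A\notin\mathcal A$. Thus
$$(\mathbb Ef_v)^2=\Big(\mathbb E\Big[f_v\sum_{A\in\mathcal A}h_A\Big]\Big)^2\le\mathbb Ef_v^2\cdot\mathbb P[E_{\theta^2}\in\mathcal A].$$
Jensen's inequality removes the conditioning. ∎

*Proof of Theorem 2.* In each round, enumerate all subsets of $[m]$ of size at most $t$. When the loop stops, every vector has at most $\rho^{-s}$ distinct $s$-representations, for each $s\le t$.

If $v\notin W$ lies in $W+\Sigma_t(A)$, then a smallest witness is an $s$-representation with $1\le s\le t$. Hence, for $r\le\rho/2$,
$$\mathbb P[v\in W+\Sigma_t(E_r)]\le\sum_{s\ge1}(r/\rho)^s\le2r/\rho.$$
The bound $2r/\rho$ is trivial for larger $r$. Taking $r=\rho/8$ gives (i). Taking $r=\theta_0^2$ and applying Proposition 3 gives (ii). ∎

### A.5 Proof of Theorem 3

**Finding a short dependency.** We apply the pairing procedure of Blum, Kalai and Wasserman to sparse sums, as Lyubashevsky does. Put
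$$h=\lfloor\tfrac14\log_2\log_2n\rfloor,\qquad b=\lceil n/h\rceil,\qquad q=\lceil n^{\epsilon/2}\rceil,$$
$$\kappa=\lceil6n/\log_2q\rceil,\qquad w=2^h\kappa,\qquad M=wq.$$
For large $n$ we have $w\le n$, so $M=O(n^{1+\epsilon/2})$.

Draw $2^{b+h+1}\le2^n$ uniform words in $[q]^w$. Two of them agree in at least $\kappa$ positions with probability at most
$$\binom w\kappa q^{-\kappa}\le(3\cdot2^h/q)^\kappa\le q^{-\kappa/2}\le2^{-3n}.$$
So, except with probability $2^{-n}$, no two do. We make this choice once. View each word as a $w$-subset of $[w]\times[q]$, which we identify with $[M]$. The symmetric difference of any $2^h$ distinct such sets is nonempty, because the others cover fewer than $w$ points of the first.

Given any $M$ vectors in $\mathbb F_2^n$, associate with each set the sum of its vectors. Split the $n$ coordinates into $h$ blocks of size at most $b$. In round $i$, form disjoint pairs of sets whose sums agree on block $i$, discarding at most $2^b$ sets. Replace each pair by its symmetric difference.

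After $h$ rounds, at least $2^{b+1}-2^b$ sets remain. Each is nonempty, has sum zero, and has size at most
$$t_1=4^h\kappa=O(n/\sqrt{\log n}).$$
This takes time $2^{O(n/\log\log n)}$.

**Finding many representations.** Put $r=\rho/8$ and $E'=\{e:a_e\notin W\}$. Suppose $|E'|\ge2M/r$. Start with $A=E_r\cap E'$, and repeat the following while $|A|\ge M$.

1. Find a zero-sum subset of $A$ of size at most $t_1$.
2. Shrink it to a minimal dependent set $\Gamma$ modulo $W$.
3. Choose $e\in\Gamma$, record $\Gamma_e=\Gamma\setminus\{e\}$, and delete $e$ from $A$.

Each recorded $\Gamma_e$ is a representation of $a_e$. It is nonempty because $a_e\notin W$.

The expected number of records is at least $r|E'|-M\ge r|E'|/2$. Hence some $e$ is recorded with probability at least $1/2$, conditionally on $e\in E_r$. For this $e$, some $t\le t_1$ has $|\Gamma_e|=t$ with conditional probability at least $2^{-t-1}\ge4^{-t}$. Each particular $t$-set has conditional probability at most $r^t$.

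Lemma 4 with $K=4$, applied to the conditioned procedure for all $e$ and all $t\le t_1$, therefore finds a suitable family. Outside the failure event, the outer loop stops only when
$$|E'|<2M/r=O(n^{1+\epsilon/2}\log^{12}n)\le n^{1+\epsilon}.$$
Since $(4/\rho)^{t_1}=2^{O(n\log\log n/\sqrt{\log n})}$, the total time is $2^{O(n/\log\log n)}$. The failure probability is at most $1/(64m)+2^{-n}\le1/m$. ∎
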